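\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\PTime}{\ensuremath{\mathsf{P}}}
\newcommand{\PSpace}{\ensuremath{\mathsf{PSpace}}}
\newcommand{\NSpace}{\ensuremath{\mathsf{NSpace}}}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\SPD}{\mathrm{SPDD}}

\title{A Complexity Classification of Strong Periodic D-Detectability\\ by the Tolerance of the Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete event system is strongly periodically D-detectable if, on every trajectory, the state estimate is periodically free of all pairs of states listed in a specification. Balun and Masopust proved that deciding this property is \PSpace-complete, whereas for the specification listing all pairs of distinct states it is \NL-complete. We show that the complexity is governed by the \emph{tolerance} of the specification, the largest size of an estimate that contains no listed pair. Consider any family of nontrivial specifications, one for each number $n$ of states, constructible in logarithmic space together with such a largest estimate. If its tolerance $k(n)$ is nondecreasing, then the problem is complete for $\bigcup_c\NSpace(k(N^c)\log N)$, where $N$ is the input length, already for deterministic systems with two events. In particular, it is in \NL{} if and only if $k$ is bounded, and it is \PSpace-complete under logarithmic-space reductions if and only if $k(n)=n^{\Omega(1)}$. In the latter case, it is hard even for two-event systems that have one nondeterministic state and no cycles other than self-loops. We also show that the optimal nondeterministic space is $\Theta(k\log n)$ if $k\le n^\gamma$, for an absolute constant $\gamma>0$, and $\Theta(n)$ if $k=\Omega(n)$. These results use no complexity-theoretic hypothesis.
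\end{abstract}

\section{Introduction}
Detectability of discrete event systems (DESs), due to Shu et al.~\cite{SLY}, expresses that observations eventually reveal the state of a system. Shu and Lin~\cite{SL} verified strong detectability and strong periodic detectability in polynomial time with a \emph{detector}, an automaton that follows at most two states at once. Masopust~\cite{M18} proved both problems \NL-complete, and Zhang~\cite{Z17} proved their weak variants \PSpace-complete.

An application seldom needs the exact state. For this reason, Shu and Lin~\cite{SL} also defined D-detectability, where a specification lists the pairs of states to be told apart. They noticed that their detector fails for strong periodic D-detectability. Balun and Masopust~\cite{BM} explained the failure: by their main theorem, the problem is \PSpace-complete, even for two events. They further showed that it is $\mathsf{NP}$-complete for one observable event and \NL-complete for rpoDESs. These are systems whose only cycles are self-loops and in which no state can both loop and be left under the same observation. Later, Zhang~\cite{Z21} extended the \PSpace{} upper bound to systems with deadlocks and unobservable loops.

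Finer bounds have been studied for related problems. Kasai and Iwata~\cite{KI}, Lange and Rossmanith~\cite{LR}, and Wehar~\cite{W14} related the intersection problem for a limited number of automata to nondeterministic space. For opacity, Balun et al.~\cite{BMO} derived time lower bounds from the exponential time hypothesis and its strong version. Refutations of that hypothesis were announced in 2026, see~\cite{MIT}, which adds to the interest in unconditional bounds.

For strong periodic D-detectability, two specifications are thus understood. If all pairs of distinct states are listed, the problem is \NL-complete. If a single pair is listed, as in the reduction of~\cite{BM}, it is \PSpace-complete. In practice, the specification is dictated by the application, and we know of no earlier result that says which specifications are difficult.

We answer this question in terms of the \emph{tolerance} $k$ of a specification, that is, the largest size of a set of states containing no listed pair. For systems with $n$ states, nondeterministic space $O(k\log(en/k))$ suffices, up to a logarithmic term for reading the input (Theorem~\ref{upper}). Our main result is a converse. For every uniform family of nontrivial specifications with nondecreasing tolerance $k(n)$, the problem is complete for $\bigcup_c\NSpace(k(N^c)\log N)$ (Theorem~\ref{main}); uniformity is a constructibility condition defined in Section~\ref{defs}. Thus, no feature of such a family other than its tolerance affects the complexity. The main theorem of~\cite{BM} follows from the case $k(n)=n-1$, and the \NL-completeness of strong periodic detectability from the case $k(n)=1$.

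The difficulty lies in small tolerances. The reduction of~\cite{BM} places an entire computation on states that never conflict with each other. A specification of tolerance $k$ may offer only $k$ such states, which can hold $k$ bits, while we have to simulate about $k\log n$ bits. We therefore pass the information among several runs. Every run is forced to forget it periodically, but the periods are distinct primes, and so the runs cannot all forget it before the computation is over.

We strengthen the main theorem of~\cite{BM} in two more ways. First, for polynomial tolerance, \PSpace-hardness holds for two-event systems that violate the definition of an rpoDES in a single state (Theorem~\ref{pspace}). Second, for every uniform family we prove an unconditional space lower bound (Theorem~\ref{lower}). It matches the upper bound if $k\le n^\gamma$, for an absolute constant $\gamma>0$, or if $k=\Omega(n)$. In the remaining range, we leave a gap of a factor $O(\log(en/k))$, which does not affect the completeness results.

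Finally, we identify the tractable cases, both for the families above (Corollary~\ref{tract}) and for classes of specifications closed under renaming and deleting states (Corollary~\ref{hered}). Table~\ref{tab} gives an overview.

\begin{table}[ht]\centering\small
\begin{tabular}{@{}llll@{}}\toprule
tolerance $k(n)$ & known & new, for every family & nondeterministic space\\\midrule
bounded & \NL-c for detectability~\cite{M18} & \NL-c & $\Theta(\log n)$\\
$\Theta(\log^d n)$ & in \PSpace & $\NSpace(\log^{d+1}N)$-c & $\Theta(\log^{d+1}n)$\\
unbounded, $n^{o(1)}$ & in \PSpace & not in \NL, not \PSpace-c & $\Theta(k\log n)$\\
$n^{\Omega(1)}$ & in \PSpace & \PSpace-c$^*$ & $\Omega(k)$, $O(k\log(en/k))$\\
$\Omega(n)$ & \PSpace-c for one pair~\cite{BM} & \PSpace-c$^*$ & $\Theta(n)$\\\bottomrule
\end{tabular}
\caption{Strong periodic D-detectability of two-event systems, for uniform families of nontrivial specifications with nondecreasing tolerance. Completeness (-c) refers to logarithmic-space reductions; $*$ means also for partially ordered systems with one nondeterministic state.}
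\label{tab}
\end{table}

\section{Preliminaries and Definitions}
We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. The sets of finite and of infinite strings over $\Sigma$ are $\Sigma^*$ and $\Sigma^\omega$. DFA stands for deterministic finite automaton.

A \emph{DES} is a tuple $G=(Q,\Sigma,\delta,I)$ with a finite state set $Q$, a finite event set $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to2^Q$, and a nonempty set $I\subseteq Q$ of initial states. The projection $P$ erases the events outside a given set $\Sigma_o\subseteq\Sigma$ of observable events. The set of infinite strings generated by $G$ is $L^\omega(G)$. For $X\subseteq Q$ and $y\in\Sigma_o^*$, let $R(X,y)$ be the set of states reachable from $X$ by strings with projection $y$. For $w=w_1w_2\cdots\in\Sigma_o^\omega$, the \emph{estimate} at time $t$ is
\[
  X_t(w)=R(I,w_1\cdots w_t).
\]
As in~\cite{SL,BM}, we assume that every state has an outgoing transition and that every cycle contains an observable event.

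A DES is \emph{binary} if $\Sigma=\Sigma_o=\{0,1\}$ and both events are enabled in every state. A state $q$ is \emph{nondeterministic} if $|\delta(q,a)|>1$ for some event $a$. A DES without such states is \emph{deterministic}; following~\cite{SLY}, it may have several initial states. A DES is \emph{partially ordered} if no two distinct states are reachable from each other.

\subsection{Complexity Background}
Unless stated otherwise, a \emph{machine} is a nondeterministic Turing machine with a read-only input tape and one work tape, and its space is the number of work cells used. All hardness statements refer to logarithmic-space reductions. We use that nondeterministic polynomial space equals \PSpace{} and that nondeterministic space, if at least logarithmic, is closed under complement~\cite{Imm,Sze}; see~\cite{AB} for background.

We fix a universal machine $U$ with the following standard property. Every machine $D$ has a code $d$, taken from a prefix-free set, and a constant $c_D$ such that for each input $x$ beginning with $d$,
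\begin{equation}\label{univ}
\begin{gathered}
 \text{$U$ accepts $x$ if and only if $D$ accepts $x$, and}\\
 \text{if $D$ accepts $x$ in space $s$, then $U$ accepts $x$ in space $c_D(s+\log|x|)$.}
\end{gathered}
\end{equation}

\section{Definitions of the Restricted D-Detectability Problems}\label{defs}
A \emph{specification} on $Q$ is a relation $T\subseteq Q\times Q$. A set $X\subseteq Q$ is \emph{admissible} if $(X\times X)\cap T=\emptyset$, and \emph{conflicting} otherwise. Supersets of conflicting sets are conflicting.

A DES $G$ is \emph{strongly periodically D-detectable} with respect to $T$ if there is a number $\ell$ such that, for each $s\in L^\omega(G)$, each prefix $y$ of $s$ extends to a prefix $yy'$ of $s$ with $|P(y')|<\ell$ and $R(I,P(yy'))$ admissible~\cite{SL}. As no other variant is studied here, we shorten this to \emph{$T$-detectable}. The next lemma rephrases the observer criterion of Shu and Lin~\cite{SL}.

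\begin{lem}\label{crit}
A DES $G$ is not $T$-detectable if and only if there is $w\in\Sigma_o^\omega$ such that $X_t(w)$ is conflicting for all sufficiently large $t$.
\end{lem}
\begin{proof}
Given such a $w$, all estimates $X_t(w)$ are nonempty. By K\"onig's lemma and the absence of unobservable cycles, $w=P(s)$ for some $s\in L^\omega(G)$. A long enough prefix of $s$ violates the definition for every $\ell$.

Conversely, failure of the definition for $\ell=2^{|Q|}+1$ yields an observation with $\ell$ consecutive conflicting estimates. Two of them are equal, and we obtain $w$ by repeating the part of the observation between them forever.
\end{proof}

\begin{defn}
The \emph{tolerance} $\alpha(T)$ is the largest size of an admissible set. The specification $T$ is \emph{nontrivial} if $1\le\alpha(T)<|Q|$.

A \emph{family} is a sequence $\T=(T_n)_{n\ge2}$, where $T_n$ is a nontrivial specification on $[n]$. Its tolerance is the function $k(n)=\alpha(T_n)$. The family is \emph{uniform} if $T_n$ and an admissible set of size $k(n)$ can be computed from $n$ in deterministic space $O(\log n)$. The problem $\SPD(\T)$ asks whether a given DES with state set $[n]$, $n\ge2$, is $T_n$-detectable.
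\end{defn}

In graph terms, $\alpha(T)$ is the independence number of $T$. The trivial specifications need no study: every system is $T$-detectable if $\alpha(T)=|Q|$, and none is if $\alpha(T)=0$.

For example, let $1\le h(n)<n$ be computable in space $O(\log n)$, and let $T_n=\{(p,q) : |p-q|\ge h(n)\}$. This specification asks to locate the state within $h(n)$ consecutive values. It defines a uniform family of tolerance $h(n)$, and $h(n)=1$ gives strong periodic detectability.

\section{Results}
We begin with an algorithm whose cost depends on the tolerance. We then give two reductions that work for arbitrary specifications, and derive from them the space lower bounds and the classification.

\subsection{Verification for a Given Tolerance}
The algorithm enlarges the detector of~\cite{SL} from pairs to sets of $k+1$ states. Sets of bounded size have been used for $K$-detectability by Hadjicostis and Seatzu~\cite{HS}, and the backward selection in the proof appears for pairs in~\cite{Z21}.

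\begin{thm}\label{upper}
Given a DES $G$ with $n$ states and a specification $T$ of tolerance $k\ge1$, of total length $N$, $T$-detectability of $G$ can be decided in nondeterministic space $O(k\log(en/k)+\log N)$, and hence in deterministic time $(en/k)^{O(k)}N^{O(1)}$.
\end{thm}
\begin{proof}
Consider the graph whose nodes are the subsets of $Q$ with at most $k+1$ elements. It has an edge from $Y$ to $Z$ labeled by $a\in\Sigma_o$ whenever $Z\subseteq R(Y,a)$. A node is initial if it is contained in $R(I,\varepsilon)$. We claim that $G$ is not $T$-detectable if and only if a cycle of conflicting nodes is reachable from an initial node.

If there is such a cycle, follow a path to it and then go around it forever. Let $w$ be the label of this walk. By induction, the node visited at time $t$ is a subset of $X_t(w)$, and Lemma~\ref{crit} applies.

Conversely, let $X_t=X_t(w)$ be conflicting for all $t\ge t_0$, and let $t_1$ be $t_0$ plus the number of nodes. For $t=t_1,t_1-1,\dots,0$, we choose $Y_t\subseteq X_t$ of size $\min\{|X_t|,k+1\}$. The first choice is arbitrary. Given $Y_{t+1}$, pick for each $q\in Y_{t+1}$ a state $p\in X_t$ with $q\in R(\{p\},w_{t+1})$, and extend the set of picked states within $X_t$ to the required size. Then $Y_0,\dots,Y_{t_1}$ is a walk from an initial node. For $t\ge t_0$, the set $Y_t$ equals $X_t$ or has $k+1$ elements, and so it is conflicting. Two of $Y_{t_0},\dots,Y_{t_1}$ coincide, which proves the claim.

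A set of $j\ge1$ states can be stored as the list of gaps between consecutive elements. By concavity of the logarithm, this takes $O(j\log(en/j))$ bits, which is $O(k\log(en/k))$ for $j\le k+1$. The algorithm first finds $k$ by enumerating sets of increasing size. It then guesses a path and a cycle node by node, verifying each edge by reachability tests in $G$. Complementation completes the proof.
\end{proof}

\begin{exmp}
Sets of size $k$ would not suffice. Let $G$ have one event, a state $u$ with a self-loop, and a cycle $v_1,\dots,v_k$, with all states initial. The specification $T=\{(u,v_1)\}$ has tolerance $k$. The estimate is always $Q$, so $G$ is not $T$-detectable, but every proper subset of $Q$ is rotated to an admissible set. For $k=2$, this is the mechanism behind the counterexample of Shu and Lin~\cite{SL} to their detector.\hfill$\diamond$
\end{exmp}

\subsection{Hardness for an Arbitrary Specification}
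To treat all specifications at once, we construct systems for which the answer does not depend on most of the pairs.

\begin{defn}
A \emph{gadget} is a binary DES together with a set $H$ of its states and two states $u\in H$ and $v\notin H$. The gadget is
\begin{itemize}
\item \emph{locked} if there is $w\in\{0,1\}^\omega$ with $\{u,v\}\subseteq X_t(w)$ for all sufficiently large $t$;
\item \emph{clearing} if for every $w\in\{0,1\}^\omega$ we have $X_t(w)\subseteq H$ for infinitely many $t$.
\end{itemize}
\end{defn}

\begin{lem}\label{embed}
Let $T$ be a nontrivial specification on $[n]$, and consider a gadget with at most $n$ states and $|H|\le\alpha(T)$. By renaming its states and adding isolated states with self-loops, we can obtain a binary DES on $[n]$ that is $T$-detectable if the gadget is clearing, and not $T$-detectable if it is locked. Given $T$ and a largest admissible set, this takes logarithmic space.
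\end{lem}
\begin{proof}
Let $S$ be a largest admissible set, and choose $v'\in[n]\setminus S$. Since $S\cup\{v'\}$ is conflicting and $S\ne\emptyset$, there is $u'\in S$ such that $\{u',v'\}$ is conflicting. Rename $u$ to $u'$ and $v$ to $v'$. Give the other states of $H$ names from $S$, and the remaining states any unused names. Each name left over becomes a non-initial state with self-loops under both events. Now subsets of $H$ are admissible and supersets of $\{u,v\}$ are conflicting, so the statement follows from Lemma~\ref{crit}.
\end{proof}

This operation preserves partial order and creates no nondeterministic states.

\subsection*{The case of deterministic systems}
The next proposition is the core of the paper. Its point is that $|H|$ depends only on the number of automata and not on their size.

\begin{prop}\label{relay}
There is an integer $c_0$ with the following property. Given total DFAs $\A_1,\dots,\A_r$ over $\{0,1\}$ with $m\ge2$ states altogether, we can construct in space $O(\log m)$ a deterministic gadget with at most $m^{c_0}$ states that is locked if $\bigcap_jL(\A_j)\neq\emptyset$, and clearing otherwise. Moreover, $|H|=1$ if $r=1$, and $|H|=4r$ if $r\ge2$.
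\end{prop}
\begin{proof}
Let $\A_j=(Q_j,\{0,1\},\delta_j,q_{0,j},F_j)$, where the sets $Q_j$ are disjoint with union $V$. In both cases below, $u$ is an initial state whose only transitions are self-loops under both events.

For $r=1$, we take $H=\{u\}$, a state $v$ with self-loops, and states $(q,t)$ for $q\in Q_1$ and $0\le t<m$, of which $(q_{0,1},0)$ is initial. If $q\in F_1$, both events lead from $(q,t)$ to $v$. Otherwise, event $a$ leads to $(\delta_1(q,a),t+1)$ if $t<m-1$, and to $u$ if $t=m-1$. If $L(\A_1)\ne\emptyset$, it contains a string shorter than $m$, and the gadget is locked. If not, all estimates from time $m$ on equal $\{u\}$.

Now let $r\ge2$ and $K=2r$. The idea is that the observation lists the successive states of the DFAs, and $K$ runs, called \emph{carriers}, check the list. Each carrier can remember one state from one step to the next. It also has a clock of prime period, and its memory must be empty whenever the clock shows zero. The observation chooses in each step which carrier remembers which state. At the end, a cycle tests whether all carriers have survived. This last test is taken from~\cite{BM}, and cycles of distinct prime lengths are a classical tool of Stockmeyer and Meyer~\cite{SM}.

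\emph{Construction.} Let $p_1,\dots,p_K$ be the first $K$ primes greater than $m$. Since $r\le m$, none exceeds the $(3m)$th prime, and so $p_i\le(3m)^2$. A \emph{frame} is a tuple
\[
 (\sigma;\,q_1,i_1;\,\dots;\,q_r,i_r),\qquad \sigma\in\{0,1,\#\},\quad q_j\in Q_j,\quad i_j\in[K].
\]
We encode each entry in a field of fixed length $O(\log m)$, so that all frames become binary strings of one length $\lambda$. An observation is read in \emph{blocks} of length $\lambda$.

The gadget has a cycle $v_1\to v_2\to\dots\to v_K\to v_1$ under both events, and $v=v_1$. Carrier $i\in[K]$ has the \emph{boundary states}
\[
 (i,z,\mu),\qquad 0\le z<p_i,\quad \mu\in V\cup\{\bot\},\quad\text{where $\mu=\bot$ if $z=0$}.
\]
A block takes $(i,z,\mu)$ to the state given by the first applicable rule:
\begin{enumerate}
\item If the block is not a frame, or if $\mu\in Q_j$ and $q_j\ne\mu$ for some $j$, go to $u$.
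\item If $\sigma=\#$, go to $v_i$ if $q_j\in F_j$ for all $j$, and to $u$ otherwise.
\item Let $z'=(z+1)\bmod p_i$ and $J=\{j : i_j=i\}$. If $J=\emptyset$, go to $(i,z',\bot)$. If $J=\{j\}$ and $z'\ne0$, go to $(i,z',\delta_j(q_j,\sigma))$. In all other cases, go to $u$.
\end{enumerate}
The target is entered with the last event of the block. Until then, the carrier passes through intermediate states. These store the boundary state, the position in the block, $\sigma$, the bits of the current pair $(q_j,i_j)$, the prospective new memory, and a constant number of flags. This is $O(\log m)$ bits. Hence the gadget is deterministic, has $m^{O(1)}$ states, and is computable in space $O(\log m)$.

Besides $u$, the initial states are $(j,1,q_{0,j})$ for $j\le r$ and $(i,1,\bot)$ for $r<i\le K$. We put
\[
 H=\{u\}\cup\{v_2,\dots,v_K\}\cup\{(i,0,\bot) : i\in[K]\},
\]
so that $|H|=2K=4r$. Each estimate consists of $u$ and the current states of the $K$ carriers. If carrier $i$ is in a boundary state after $t$ blocks, its clock is $z=(t+1)\bmod p_i$.

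\emph{Nonempty intersection.} Let $\sigma_1\cdots\sigma_\ell$ be a shortest string accepted by all the DFAs; then $\ell<m^r$. For $1\le t\le\ell$, fewer than $r$ of the primes divide $t+1$, because $t+1\le m^r$ and every $p_i$ exceeds $m$. We can therefore choose $r$ distinct carriers $i_1,\dots,i_r$ whose primes do not divide $t+1$. Let the $t$th frame consist of $\sigma_t$, the states of the DFAs after $\sigma_1\cdots\sigma_{t-1}$, and these carriers. Let frame $\ell+1$ consist of $\#$, the states after $\sigma_1\cdots\sigma_\ell$, and arbitrary carriers. No carrier enters $u$ under these frames. The estimate after them is $\{u,v_1,\dots,v_K\}$, and it never changes again. Thus, the gadget is locked.

\emph{Empty intersection.} Let $w\in\{0,1\}^\omega$. Suppose first that every block of $w$ is a frame with $\sigma\neq\#$. Whenever $t+1$ is a multiple of $p_1\cdots p_K$, each carrier $i$ is in $u$ or in $(i,0,\bot)$ after $t$ blocks. Hence the estimate is infinitely often contained in $H$.

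Otherwise, let block $t$ be the first one that is not such a frame, and let $\sigma_1,\dots,\sigma_{t-1}$ be the letters of the earlier frames. After block $t$, each carrier $i$ is in $u$ or in $v_i$. Assume, for a contradiction, that no carrier is in $u$. Then block $t$ is a frame with $\sigma=\#$ and $q_j\in F_j$ for all $j$. We show by induction on $\tau\le t$ that the entry $q_j$ of frame $\tau$ is the state of $\A_j$ after $\sigma_1\cdots\sigma_{\tau-1}$. For $\tau=1$, this is checked by carrier $j$ in rule~1. If it holds for some $\tau<t$, then the carrier $i_j$ named in frame $\tau$, which does not enter $u$, stores $\delta_j(q_j,\sigma_\tau)$ by rule~3. By rule~1, this state is the corresponding entry of frame $\tau+1$. It follows that all the DFAs accept $\sigma_1\cdots\sigma_{t-1}$, a contradiction.

Consequently, the estimate after block $t$ consists of $u$ and a proper subset of the cycle. Every further event rotates this subset, so $v_1$ is absent at least once in every $K$ steps. At those times the estimate is contained in $H$. Thus, the gadget is clearing.
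\end{proof}

\begin{exmp}
For two DFAs with two states each, the periods are $5$, $7$, $11$, and $13$. Frame~4 must not name carrier~1, and frame~6 must not name carrier~2. No positive number up to $m^r=16$ is divisible by two of the periods, so enough carriers are available for as long as they can be needed. An observation that postpones $\#$ indefinitely brings every surviving carrier into $H$ after $5\cdot7\cdot11\cdot13-1=5004$ frames, whether or not the frames are correct.\hfill$\diamond$
\end{exmp}

We combine Proposition~\ref{relay} with a known simulation of machines by automata, which goes back to Kozen~\cite{Koz}; see~\cite{KI,LR,W14} for versions with few automata. We include a proof of the form that we need.

\begin{lem}\label{sim}
For every machine $M$, there is an integer $c_1$ with the following property. Given a string $x$ and integers $r,b\ge1$, we can construct in space $O(\log(|x|+2)+\log r+b)$ total DFAs $\A_1,\dots,\A_r$ over $\{0,1\}$, with between $2$ and $((|x|+2)\,r\,2^b)^{c_1}$ states altogether, that accept a common string if and only if $M$ accepts $x$ in space $rb$.
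\end{lem}
\begin{proof}
The DFAs read a sequence of transitions of $M$ in a binary code of fixed length. Split the first $rb$ work cells into $r$ segments of length $b$. The automaton $\A_j$ stores the control state, both head positions, and the contents of segment $j$. It checks each transition against the control state, the scanned input symbol, and, if the work head is in segment $j$, the scanned work symbol. It enters a rejecting sink if a check fails or the head leaves the $rb$ cells. It accepts if the sequence ends in the accepting state of $M$. The strings accepted by all the DFAs are exactly the codes of accepting computations in space $rb$.
\end{proof}

\subsection*{The case of partially ordered systems}
The second reduction has linear size and needs no cycles other than self-loops. Local checking of computations by automata is due to Meyer and Stockmeyer~\cite{MS}, and Kr\"otzsch et al.~\cite{KMT} used it for universality of partially ordered automata. Here a failed check is soon forgotten, so any finite prefix of the observation may be corrupt. We therefore add a counter that forces the computation to restart, an idea familiar from the periodic problems of Orlin~\cite{Orl}.

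\begin{prop}\label{po}
For every machine $M$, there is an integer $c_2$ with the following property. Given a string $x$ and an integer $s\ge\max\{|x|,2\}$, we can construct in space $O(\log s)$ a partially ordered gadget with at most $c_2s$ states, in which $u$ is the only initial state and the only nondeterministic state. The gadget is locked if $M$ accepts $x$ in space $s$, and clearing if $M$ does not accept $x$.
\end{prop}
\begin{proof}
We first describe accepting computations by a condition on a sliding window, and then construct a gadget that reports whether the current window satisfies it.

\emph{Rows.} Let $L=s+2$. Using separate tracks, we simulate $M$ by a one-tape machine $M'$ confined to $L$ cells, with a deterministic first move. It accepts if $M$ accepts $x$ in space $s$, and only if $M$ accepts $x$. We write configurations of $M'$ as strings in $\Gamma^L$, for an alphabet $\Gamma$ of size $B\ge2$ depending only on $M$. The scanned cell records the state and, unless the state is accepting, the transition to be executed next. Thus, the symbols allowed in cell $j$ of a successor are determined by cells $j-1$, $j$, and $j+1$.

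A \emph{row} is a string of length $L$ over $\Gamma\times\{0,\dots,B-1\}$. Its second track is a counter in base $B$, least significant digit first. The \emph{initial row} holds the initial configuration and the counter zero. Let $\Delta$ consist of the row symbols and two \emph{separators}, $\#$ and $\$$.

Incrementing the counter is also a local condition. Digit $j$ increases modulo $B$ if $j=1$ or if digit $j-1$ changes from $B-1$ to $0$, and it stays the same otherwise; digit $L$ must not change from $B-1$ to $0$. Hence there is a relation $\Lambda\subseteq\Delta^5$, depending only on $M$, with the following property. Let $C,C'$ be rows, and let $C_0$, $C_{L+1}$, $C'_0$ be separators. The conditions
\[
 (C_{j-1},C_j,C_{j+1},C'_{j-1},C'_j)\in\Lambda,\qquad j=1,\dots,L,
\]
imply that the counter of $C'$ is that of $C$ plus one. If $C$ holds a configuration, they are satisfied exactly when the counter is so incremented and $C'$ holds a successor configuration.

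\emph{Windows.} Let $F$ be the set of strings $f_1\cdots f_{L+3}\in\Delta^{L+3}$ such that
\begin{enumerate}
\item[(F1)] exactly one of $f_3,\dots,f_{L+3}$ is a separator;
\item[(F2)] if $\#$ occurs among $f_3,\dots,f_{L+2}$, then $(f_1,f_2,f_3,f_{L+2},f_{L+3})\in\Lambda$;
\item[(F3)] if $f_3=\$$, then $f_4\cdots f_{L+3}$ is the initial row;
\item[(F4)] if $f_{L+3}=\$$, then the accepting state occurs in $f_3\cdots f_{L+2}$.
\end{enumerate}
Call $y\in\Delta^\omega$ \emph{valid} if all its factors of length $L+3$ lie in $F$. We claim that a valid string exists if and only if $M'$ accepts. A shortest accepting computation has at most $B^L$ configurations. Numbering them from zero gives rows $C^{0},\dots,C^{h}$, and $(\$C^{0}\#C^{1}\#\cdots\#C^{h})^\omega$ is valid. Conversely, by (F1), a valid string has a suffix in which separators and rows alternate. By (F2), the counter increases across each $\#$, whatever the first track contains, and so $\$$ occurs infinitely often. By (F3), (F2), and (F4), the rows between two sufficiently late consecutive occurrences of $\$$ form an accepting computation.

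\emph{Binary encoding.} Identify $\Delta$ with $\{1,\dots,|\Delta|\}$, and encode $a\in\Delta$ by $\varphi(a)=110^a10^{|\Delta|+1-a}$, of length $\lambda=|\Delta|+4$. Each codeword ends with $0$ and contains $11$ only at its beginning. Hence two occurrences of codewords at different positions cannot overlap. Let
\[
 F'=\bigcup_{i=0}^{\lambda-1}\{0,1\}^{\lambda-1-i}\,\varphi(F)\,\{0,1\}^{i}.
\]
All strings of $F'$ have length $W=\lambda(L+4)-1$. Conditions (F1)--(F4) can be checked from left to right by storing the current position and a constant amount of further information: $f_1,f_2,f_3$, the previous symbol, and several flags. The same holds for $F'$, by running $\lambda$ shifted checks in parallel. Thus, $F'$ is accepted by a DFA with layers $0,\dots,W$, each of size bounded in terms of $M$, where both events lead from each state of a layer $i<W$ to layer $i+1$. This DFA is computable in space $O(\log s)$.

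\emph{The gadget.} Let $u$ be the only state of layer $0$, and add self-loops under both events to it. Replace layer $W$ by two states: $v$ for acceptance and $q_{\rm out}$ for rejection. Both events lead from both of them to $q_{\rm out}$. Let $H$ contain all states except $v$. The gadget has the required structure and $O(s)$ states. Every estimate contains $u$, and for $t\ge W$,
\[
 v\in X_t(w)\iff w_{t-W+1}\cdots w_t\in F'.
\]

If $M'$ accepts, then $w=\varphi(y)$ for a valid $y$ shows that the gadget is locked. Conversely, suppose that the gadget is not clearing, so that for some $w$ we have $v\in X_t(w)$ for all large $t$. Call a position of $w$ an \emph{end} if an occurrence of a string of $\varphi(F)$ ends there. Every sufficiently late interval of $\lambda$ positions contains an end, and distinct ends are at least $\lambda$ apart because codewords do not overlap. Hence the ends are eventually exactly $\lambda$ apart, and a suffix of $w$ equals $\varphi(y)$ for a valid $y$. Then $M'$ accepts, and so $M$ accepts $x$.
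\end{proof}

\subsection{Space Needed for Verification}
We now apply both reductions to the universal machine and diagonalize, as in the proof of the space hierarchy theorem. Monotonicity of the tolerance is not needed here.

\begin{thm}\label{lower}
There is an absolute constant $\gamma>0$ such that the following holds for every uniform family $\T$ with tolerance $k(n)$. Suppose that a machine accepts, among binary DESs, exactly the positive instances of $\SPD(\T)$, and that it uses space $s(n)\ge\log n$ on those with $n$ states. Then
\[
 s(n)=\Omega\bigl(\min\{k(n),n^\gamma\}\log n\bigr)\qquad\text{and}\qquad s(n)=\Omega(k(n)).
\]
Consequently, the optimal nondeterministic space for binary DESs is $\Theta(k(n)\log n)$ if $k(n)\le n^\gamma$ for all large $n$, and $\Theta(n)$ if $k(n)=\Omega(n)$.
\end{thm}
\begin{proof}
Let $A$ be the machine in question. Let $c_1$ and $c_2$ be the constants of Lemma~\ref{sim} and Proposition~\ref{po} for $U$, and put $\gamma=1/(4c_0c_1)$. Given $n$, let
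\[
 \kappa=\min\{k(n),\lfloor n^\gamma\rfloor\},\qquad r=\max\{1,\lfloor\kappa/4\rfloor\},\qquad b=\lceil\gamma\log n\rceil,\qquad g(n)=rb.
\]
Since $r\ge\kappa/8$, we have $g(n)\ge(\gamma/8)\kappa\log n$. For $|x|\le n^\gamma$, Lemma~\ref{sim} and Proposition~\ref{relay} give a gadget with $|H|\le\kappa\le k(n)$ and at most $(6n^{3\gamma})^{c_0c_1}=O(n^{3/4})$ states. For $n$ above an absolute constant, Lemma~\ref{embed} turns it into a binary DES $G_{x,n}$ on $[n]$, computable in space $O(\log n)$, such that
\begin{enumerate}
\item[(i)] if $U$ accepts $x$ in space $g(n)$, then $G_{x,n}$ is not $T_n$-detectable;
\item[(ii)] if $U$ does not accept $x$, then $G_{x,n}$ is $T_n$-detectable.
\end{enumerate}

Define a machine $D$ as follows. Its input $x$ consists of a machine code followed by a number $n$ in binary. If $G_{x,n}$ is undefined, $D$ rejects. Otherwise, $D$ runs $A$ on $G_{x,n}$, recomputing the symbols of $G_{x,n}$ whenever $A$ reads them.

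Let $x$ consist of the code of $D$ itself and a large $n$. Then $|x|=O(\log n)$, the system $G_{x,n}$ is defined, and $D$ uses space $O(s(n))$. If $D$ did not accept $x$, neither would $U$; by (ii), $A$ would accept $G_{x,n}$, and so $D$ would accept $x$. Hence $D$ accepts $x$, which means that $G_{x,n}$ is $T_n$-detectable. By (i), $U$ does not accept $x$ in space $g(n)$. By~\eqref{univ}, it does accept $x$ in space $O(s(n))$. Therefore $g(n)=O(s(n))$, which is the first bound.

For the second bound, put $g(n)=\lfloor k(n)/c_2\rfloor$, and define $G_{x,n}$ by Proposition~\ref{po} and Lemma~\ref{embed} whenever $g(n)\ge\max\{|x|,2\}$. The gadget has at most $k(n)$ states, so (i) and (ii) hold again. Define $D$ and $x$ as before. If $G_{x,n}$ is defined, the same argument gives $g(n)=O(s(n))$. If it is not, then $k(n)=O(|x|)=O(\log n)=O(s(n))$.

The matching upper bounds are those of Theorem~\ref{upper}.
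\end{proof}

In particular, for a specification with a single pair, no algorithm saves more than a constant factor of space over the nondeterministic search of the observer.

\subsection{Classification of Specifications}
We can now prove the main result.

\begin{thm}\label{main}
Let $\T$ be a uniform family with nondecreasing tolerance $k(n)$. Then $\SPD(\T)$ is complete for the class
\[
 \mathcal C_k=\bigcup_{c\ge1}\NSpace\bigl(k(N^c)\log N\bigr).
\]
It is hard for this class even for deterministic binary DESs.
\end{thm}
\begin{proof}
An input of length $N$ has $n\le N$ states, and $T_n$ can be computed on demand. Hence Theorem~\ref{upper} places the problem in $\NSpace(k(N)\log N)$.

For hardness, take a language in $\mathcal C_k$. Its complement is accepted by a machine $M$ in space $a\,k(N^c)\log N$, for some positive integers $a$ and $c$. Given an input $x$ of length $N\ge2$, put
\[
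 \kappa=k(N^c),\qquad r=\max\{1,\lfloor\kappa/4\rfloor\},\qquad b=8a\lceil\log N\rceil.
\]
Then $rb\ge a\kappa\log N$, and both $r$ and $2^b$ are polynomial in $N$. Lemma~\ref{sim} and Proposition~\ref{relay} give a deterministic gadget of polynomial size with $|H|\le\kappa$. It is locked if $M$ accepts $x$, and clearing otherwise.

Let $n$ be the maximum of $N^c$ and the number of states of the gadget. By monotonicity, $|H|\le k(n)$. Lemma~\ref{embed} now yields a deterministic binary DES on $[n]$ that is $T_n$-detectable if and only if $M$ does not accept $x$. By uniformity, all steps take space $O(\log N)$.
\end{proof}

For instance, tolerance $\Theta(\log^dn)$ with $d\ge0$ gives a problem complete for $\NSpace(\log^{d+1}N)$. We next determine exactly when the problem is as hard as in the unrestricted case of~\cite{BM}.

\begin{thm}\label{pspace}
Let $\T$ be a uniform family with nondecreasing tolerance $k(n)$. Then $\SPD(\T)$ is \PSpace-complete under logarithmic-space reductions if and only if there is $\varepsilon>0$ such that $k(n)\ge n^\varepsilon$ for all large $n$. In that case, it is \PSpace-hard even for partially ordered binary DESs whose unique initial state is their only nondeterministic state.
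\end{thm}
\begin{proof}
Suppose that $k(n)\ge n^\varepsilon$ for all large $n$. Take a language in \PSpace, and let $M$ accept its complement in polynomial space $s\ge\max\{N,2\}$. Choose $n$ polynomial in $N$ with $k(n)\ge c_2s$. Proposition~\ref{po} and Lemma~\ref{embed} give the required reduction. Membership follows from Theorem~\ref{upper}.

Now suppose that there is no such $\varepsilon$, but that the problem is \PSpace-hard. The language
\[
 E=\{x : \text{$U$ does not accept $x$ in space $|x|$}\}
\]
is in \PSpace. It therefore reduces to $\SPD(\T)$, with outputs of length at most $N^c$ for some integer $c$ and all $N\ge2$. By Theorem~\ref{upper}, some machine $D$ accepts $E$ in space $O(k(N^c)\log N)$. There are arbitrarily large $n$ with $k(n)\le n^{1/(4c)}$, and for large such $n$, the number $N=\lfloor n^{1/c}\rfloor$ satisfies $k(N^c)\le k(n)\le\sqrt N$. Let $x$ be the code of $D$ padded to length $N$. If $N$ is large enough, then by~\eqref{univ}, $D$ accepts $x$ if and only if $U$ accepts $x$ in space $N$. This says that $x\in E$ if and only if $x\notin E$, a contradiction.
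\end{proof}

Deleting the two self-loops at the initial state turns the systems of Theorem~\ref{pspace} into rpoDESs, for which the problem is in \NL~\cite{BM}. Hence that result does not survive even one exceptional state.

\section{The Tractable Cases}
Theorem~\ref{upper} gives a polynomial-time algorithm for specifications of bounded tolerance, without any structural restriction on the system. We show in two settings that this condition is also necessary.

\begin{cor}\label{tract}
Let $\T$ be a uniform family with nondecreasing tolerance $k(n)$. If $k$ is bounded, then $\SPD(\T)$ is \NL-complete. If $k$ is unbounded, then $\SPD(\T)$ is not in \NL, and it is not in \PTime{} unless $\mathsf{FPT}=\mathsf{W}[1]$.
\end{cor}
\begin{proof}
For bounded $k$, we have $\mathcal C_k=\NL$. For unbounded $k$, Theorem~\ref{lower} excludes space $O(\log n)$.

For the last statement, recall that deciding whether a graph has a clique of size $r$ is $\mathsf W[1]$-complete with parameter $r$~\cite{DF}. A fixed machine solves instances of length $N\ge r$ in space $rb$, where $b=O(\log N)$. Lemma~\ref{sim} and Proposition~\ref{relay} give a gadget with $|H|\le4r$ and $N^{O(1)}$ states, where the exponent does not depend on $r$. Let $n_r$ be the least number with $k(n_r)\ge4r$; it is computable from $r$. Apply Lemma~\ref{embed} to $T_n$, where $n$ is the maximum of $n_r$ and the size of the gadget. A polynomial-time algorithm for $\SPD(\T)$ then solves the clique problem in time $(n_r+N)^{O(1)}$, and so $\mathsf{FPT}=\mathsf W[1]$.
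\end{proof}

In the second setting, the specification is part of the input and is promised to belong to a given class. A class of specifications is \emph{hereditary} if it is closed under renaming states and under restriction to a subset of the states. No uniformity or monotonicity is assumed.

\begin{cor}\label{hered}
Consider strong periodic D-detectability with specifications from a hereditary class. If the nontrivial members of the class have bounded tolerance, the problem is in \NL. Otherwise, it is \PSpace-complete, both for deterministic binary DESs and for partially ordered binary DESs with one nondeterministic state.
\end{cor}
\begin{proof}
Trivial specifications can be recognized in logarithmic space, so the upper bounds follow from Theorem~\ref{upper}.

Suppose that the tolerance is unbounded. For a nontrivial member $T$, choose $S$, $u'$, and $v'$ as in the proof of Lemma~\ref{embed}. Let the \emph{type} of $q\in S$ record which of $(q,v')$ and $(v',q)$ belong to $T$. At least $(|S|-1)/4$ states of $S\setminus\{u'\}$ share a type. Restrict $T$ to $u'$, $v'$, and $n-2$ of these states. The result has tolerance $n-1$. Up to renaming, it is determined by $n$ and by a pattern consisting of the shared type, the type of $u'$, and whether $(v',v')\in T$. There are finitely many patterns, so one of them occurs for arbitrarily large $n$, and by heredity for all $n\ge2$. The class thus contains a uniform family of tolerance $n-1$, to which Theorems~\ref{main} and~\ref{pspace} apply.
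\end{proof}

\section{Conclusions}
For uniform families of nontrivial specifications with nondecreasing tolerance, the tolerance alone determines the complexity class of strong periodic D-detectability. The known \NL- and \PSpace-completeness results are the two ends of this classification, and the hard end is already reached by partially ordered systems with one nondeterministic state. We have not determined the exact order of the optimal space for tolerances between $n^\gamma$ and $o(n)$. It remains open whether it is $\Theta(k\log(en/k))$ for every uniform family in that range.

\begin{thebibliography}{99}\small
\bibitem{AB} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{BM} J.~Balun and T.~Masopust. On verification of D-detectability for discrete event systems. arXiv:1912.07312.
\bibitem{BMO} J.~Balun, T.~Masopust, and P.~Osi\v{c}ka. Speed me up if you can: Conditional lower bounds on opacity verification. In \emph{MFCS}, 2023. arXiv:2304.09920.
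\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141, 1995.
\bibitem{HS} C.~N. Hadjicostis and C.~Seatzu. K-detectability in discrete event systems. In \emph{IEEE Conference on Decision and Control}, 2016.
\bibitem{Imm} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM Journal on Computing}, 17, 1988.
\bibitem{KI} T.~Kasai and S.~Iwata. Gradually intractable problems and nondeterministic log-space lower bounds. \emph{Mathematical Systems Theory}, 18, 1985.
\bibitem{Koz} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, 1977.
\bibitem{KMT} M.~Kr\"otzsch, T.~Masopust, and M.~Thomazo. Complexity of universality and related problems for partially ordered NFAs. \emph{Information and Computation}, 255, 2017.
\bibitem{LR} K.-J. Lange and P.~Rossmanith. The emptiness problem for intersections of regular languages. In \emph{MFCS}, 1992.
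\bibitem{M18} T.~Masopust. Complexity of deciding detectability in discrete event systems. \emph{Automatica}, 93, 2018.
\bibitem{MS} A.~R. Meyer and L.~J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{Symposium on Switching and Automata Theory}, 1972.
\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650.
\bibitem{Orl} J.~B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In \emph{STOC}, 1981.
\bibitem{SL} S.~Shu and F.~Lin. Generalized detectability for discrete event systems. \emph{Systems \& Control Letters}, 60, 2011.
\bibitem{SLY} S.~Shu, F.~Lin, and H.~Ying. Detectability of discrete event systems. \emph{IEEE Transactions on Automatic Control}, 52, 2007.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.
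\bibitem{Sze} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26, 1988.
\bibitem{W14} M.~Wehar. Hardness results for intersection non-emptiness. In \emph{ICALP}, 2014.
\bibitem{Z17} K.~Zhang. The problem of determining the weak (periodic) detectability of discrete event systems is PSPACE-complete. \emph{Automatica}, 81, 2017.
\bibitem{Z21} K.~Zhang. New methods for verifying strong periodic detectability and strong periodic D-detectability of discrete-event systems. arXiv:2109.08854.
\end{thebibliography}
\end{document}
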